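# An Õ(1/k²) method with nearly linear work per iteration for total variation image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $\Psi(u)=\alpha\|u\|_{TV}+\frac12\|Au-f\|^2$, where $u$ is a complex image with $N$ pixels on a grid of fixed dimension, the total variation is isotropic, and $A$ is arbitrary. Operator splitting methods for this problem have inexpensive iterations, but their general error bounds decay like $1/k$ and grow with $N$. We show that the accelerated rate $1/k^2$ is attainable at nearly the same cost per iteration. Given a starting point $u^0$, a bound $L\ge\|A\|^2$, and a bound $E$ on $\Psi(u^0)$ and $L\|u^*-u^0\|^2$, where $u^*$ is a solution, a randomized algorithm reaches objective error $\varepsilon$ with high probability. It uses $\tilde O(\sqrt{E/\varepsilon})$ products with $A$ and its adjoint and $\tilde O(N\sqrt{E/\varepsilon})$ further operations in real arithmetic, where $\tilde O$ hides logarithmic factors. In particular, isotropic denoising is solved to relative error $\varepsilon$ in $\tilde O(N/\sqrt\varepsilon)$ operations.

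**Keywords** Total variation image reconstruction · Variable weights · Acceleration · Congestion approximator · Coordinate descent · Complexity analysis

## 1 Introduction

Many imaging devices are modeled by a matrix $A\in\mathbb C^{M\times N}$ that is easy to apply and hard to invert. In the approach of Rudin, Osher, and Fatemi [21], an image is recovered from data $f$ by solving

$$\min_{u\in\mathbb C^N}\ \Psi(u):=\alpha\|u\|_{TV}+H(u),\qquad \|u\|_{TV}=\sum_{i=1}^N\|B_iu\|,\qquad H(u)=\frac12\|Au-f\|^2. \tag{1.1}$$

Here $\alpha>0$, and $B_iu\in\mathbb C^d$ contains the forward differences of $u$ at pixel $i$ of a $d$-dimensional rectangular grid, with periodic or Neumann boundary conditions.

Without the first term, an accelerated gradient method has error $O(\|A\|^2\|u^*-u^0\|^2/k^2)$ after $k$ iterations. In high dimension this order is optimal for deterministic methods [15]. The same rate holds for (1.1) if a denoising problem is solved exactly in every iteration [1]. Splitting methods avoid that expense. With $\phi(w)=\alpha\sum_i\|w_i\|$, the Bregman operator splitting algorithm with variable stepsize (BOSVS) of Chen, Hager, Yashtini, Ye, and Zhang [8] is

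$$\begin{cases}
u^{k+1}=\arg\min_u\ \langle\nabla H(u^k),u\rangle+\frac{\delta_k}2\|u-u^k\|^2+\frac\rho2\|Bu-w^k+\rho^{-1}b^k\|^2\\
w^{k+1}=\arg\min_w\ \phi(w)+\frac\rho2\|w-Bu^{k+1}-\rho^{-1}b^k\|^2+\frac\beta2\|w-w^k\|^2\\
b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1}),
\end{cases}\tag{1.2}$$

where $\delta_k$ is a safeguarded Barzilai–Borwein parameter. On a periodic grid, an iteration costs a product with $A$, a product with its adjoint, and $O(N\log N)$ operations. The motivation for varying $\delta_k$ is speed. This raises the question of how fast a method for (1.1) can be when its iterations remain this cheap.

BOSVS has an ergodic $O(1/k)$ rate [11]. Accelerated linearized ADMM [17] recovers $1/k^2$ for the fidelity term, but it retains a $1/k$ term proportional to $\alpha\sqrt N$. A $1/k$ term is unavoidable when $B$ is an arbitrary matrix known only through products [18].

More is known for denoising, where $A=I$. There are $1/k^2$ methods whose constant is proportional to $\alpha^2N$ [1, 5]. For bounded images, Jacobs, Léger, Li, and Osher [12] obtain a grid-independent count of $O(\varepsilon^{-3/2})$ iterations. Chin, Madry, Miller, and Peng [9] reach relative error $\varepsilon$ in time $\tilde O(N^{4/3}\varepsilon^{-8/3})$.

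Anisotropic denoising reduces to single-commodity flow, which can be solved in almost linear time [7]. That reduction fails for isotropic total variation, whose dual constraints couple several edges. For flow problems with coupled capacities, the closest algorithms are Sherman's area-convexity method [23] and its successors [6, 13]. Their running times are nearly or almost linear in the size of the graph, multiplied by $1/\varepsilon$. We know of no earlier bound $N^{1+o(1)}\varepsilon^{-\gamma}$ with $\gamma<1$ for (1.1), even when $A=I$.

This paper attains $\gamma=1/2$ for every $A$. Let $u^*$ be a solution and suppose that

$$L\ge\|A\|^2,\qquad E\ge\max\{\Psi(u^0),\,L\|u^*-u^0\|^2\},\qquad L,E>0. \tag{1.12}$$

Theorem 3.7 shows that error $\varepsilon$ is reached with high probability after $\tilde O(\sqrt{E/\varepsilon})$ iterations. Each consists of two products with $A$, two with its adjoint, and $\tilde O(N)$ other operations. Thus, up to logarithms, total variation reconstruction has the same complexity bound as least squares.

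The algorithm, which we call cut descent with variable weights (CDVW), combines three ideas.

1. Each pixel has its own smoothing weight $m_i$, as in half-quadratic methods [4]. A weight may grow freely from one stage to the next, but it may at most halve. Each stage then reduces the error by a constant factor, and large gradients are smoothed at their own scale rather than at the scale $\varepsilon/N$.
2. A logarithmic barrier on the weights keeps $\sum_i\|B_iu^*\|/m_i$ of order $N$. The solution therefore remains close to the iterate in a weighted total variation, although its edges are unknown. Barriers control an $\ell_1$ distance in a similar way in [2, 7].
3. The correction to the image is expanded in indicator functions of sets adapted to the weights. An accelerated method then needs only $\tilde O(\varepsilon^{-1/2})$ subproblems, and greedy coordinate descent solves each one in nearly linear time.

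The sets come from congestion approximators [14, 19, 20, 22]. The accelerated loop is a form of the contracting proximal method of Doikov and Nesterov [10]. Sidford and Tian [24] paired acceleration with coordinate steps on a congestion approximator, with $1/\varepsilon$ dependence; see also [3]. The analysis of greedy coordinate descent in $\ell_1$ follows the idea of [16]. The improvement from $1/\varepsilon$ to $1/\sqrt\varepsilon$ comes from combining these tools with the reweighting scheme of Lemma 3.1.

### 1.1 Outline of the paper

Section 2 describes CDVW, and Sect. 3 proves the complexity bound. Section 4 gives an image on which (1.2) needs order $\sqrt N$ iterations when $\delta_k\ge1$ has bounded total growth. Section 5 treats parallel magnetic resonance imaging and denoising. Section 6 concludes.

### 1.2 Notation

Complex spaces are regarded as real Euclidean spaces, with $\langle x,y\rangle=\operatorname{Re}x^{\mathsf T}y$, where $^{\mathsf T}$ is the conjugate transpose. The minimum of $\Psi$ is $\Psi^*$. It is attained because $\Psi$ is a continuous coercive function of $(Au,Bu)$. We assume $N\ge2$ and set $\nu=\lceil\log_2N\rceil$.

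Each difference in $B_iu$ that is not identically zero joins two pixels. We call this pair an edge belonging to $i$. The resulting graph is connected, and a pixel meets at most $2d$ edges. The indicator vector of a set $S$ is $1_S$.

A differentiable function $g$ is $\Lambda$-smooth in a given norm if $g(x+e)\le g(x)+\langle\nabla g(x),e\rangle+\frac\Lambda2\|e\|^2$ for all $x$ and $e$. This implies

$$\|\nabla g(x)\|_*^2\le2\Lambda\,(g(x)-\inf g). \tag{1.13}$$

Arithmetic operations, comparisons, and square roots of real numbers have unit cost. With $p$ the allowed failure probability, $\tilde O(X)$ means at most $CX\log^C(2NE/(\varepsilon p))$, where $C$ depends only on $d$.

## 2 Proposed algorithm

Substitute $u=(E/\alpha)\tilde u$ and divide $\Psi$ and $\varepsilon$ by $E$. This gives a problem of the same form, with $L$ replaced by $LE/\alpha^2$. In Sects. 2 and 3 we may therefore assume that

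$$\alpha=1,\qquad 0<\varepsilon\le1,\qquad \Psi(u^0)\le1,\qquad P(u^*)\le1,\quad\text{where } P(u):=L\|u-u^0\|^2. \tag{2.1}$$

**Smoothing.** Stage $k$ starts from an image $u^k$, positive weights $m^k$, and an accuracy level $\varepsilon_k$. Put $\eta=\frac34\varepsilon_k$ and $\tau=\eta/N$, and define

$$g_i(w)=\min_{m\ge m_i^k/2}\Big\{\frac{\|w\|^2}{2m}+\frac m2-\tau\log\frac m\tau\Big\},\qquad F(u)=H(u)+\eta P(u)+\sum_ig_i(B_iu).$$

The minimum is attained at

$$m_i(w)=\max\Big\{m_i^k/2,\ \tau+\sqrt{\tau^2+\|w\|^2}\Big\}. \tag{2.2}$$

The function in braces in the definition of $g_i$ is jointly convex, so $g_i$ is convex. Holding $m=m_i(w)$ fixed gives a quadratic upper bound that touches $g_i$ at $w$. Hence $\nabla g_i(w)=w/m_i(w)$, and $g_i$ is $2N\kappa_i$-smooth, where

$$\kappa_i=\lceil1/(Nm_i^k)\rceil\ge1.$$

**Cuts.** Give each edge belonging to $i$ the capacity $\kappa_i$. Let $\kappa(S)$ be the total capacity of the edges with exactly one end in $S$, and let $n_S$ be one plus their number.

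Lemma 3.3 supplies a list $\mathcal S$ of sets of pixels and a number $q=\tilde O(1)$, the same in every stage. We enlarge $q$ if necessary so that $q\ge\max\{\nu+1,\,8+\log(16/\varepsilon)\}$. The next image is sought in the form $u^k+Tc$, where

$$Tc=\sum_{S\in\mathcal S}c_S1_S,\qquad c_S\in\mathbb C.$$

The coefficients are measured by

$$\|c\|_{(1)}=\sum_S\kappa(S)|c_S|,\qquad \|c\|_{(2)}^2=\sum_S\big(L|S|+\kappa(S)^2\big)|c_S|^2,$$

and $\|\cdot\|_*$ is the dual norm of $\|\cdot\|_{(2)}$.

Let $\chi_r(z)$ equal $|z|^2/(2r)$ for $|z|\le r$ and $|z|-r/2$ otherwise. The regularizer is $\Omega(c)=\sum_S\Omega_S(c_S)$, with

$$\Omega_S(z)=\frac12\big(L|S|+\kappa(S)^2\big)|z|^2+\sum_{j=0}^{\nu}\chi_{2^{-j}}(\kappa(S)z).$$

Its Bregman distance is $D(c,c')=\Omega(c)-\Omega(c')-\langle\nabla\Omega(c'),c-c'\rangle$.

**Acceleration.** Set

$$\sigma=\frac{\eta}{150q^2},\qquad\theta=\sqrt{\frac{\sigma}{6q}},\qquad\Lambda=11Nq,\qquad\zeta=\frac{\sigma^3\theta^2}{16\Lambda}. \tag{2.3}$$

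The stage approximately minimizes

$$\Phi(c)=F(u^k+Tc)+\sigma\Omega(c)=h(c)+G(c)+\sigma\Omega(c),$$

where $h$ collects the terms $H+\eta P$ and $G$ collects the terms $g_i$. As in (1.2), the part containing $A$ is linearized. Given coefficient vectors $x$ and $v$, put $y=(1-\theta)x+\theta v$ and

$$\Gamma(c)=h(y)+\theta\langle\nabla h(y),c-v\rangle+G\big((1-\theta)x+\theta c\big)+\sigma\big[(1-\theta)\Omega(x)+\theta\Omega(c)+(1-\theta)D(c,v)\big]. \tag{2.4}$$

The function $\Gamma_0=\Gamma-\sigma\Omega$ is the sum of $G((1-\theta)x+\theta c)$ and an affine function, so it is convex.

**Greedy updates.** Put $\ell_S=2N\theta^2\kappa(S)$. The gain of $S$ at $c$ is

$$\gamma_S=\max_{e\in\mathbb C}\Big\{-\langle\nabla_S\Gamma_0(c),e\rangle-\frac{\ell_S}2|e|^2+\sigma\Omega_S(c_S)-\sigma\Omega_S(c_S+e)\Big\}. \tag{2.5}$$

A greedy update selects a set with the largest ratio $\gamma_S/n_S$ and adds the maximizer in (2.5) to $c_S$. The complete method appears in Fig. 1.

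> **CUT DESCENT WITH VARIABLE WEIGHTS (CDVW)**
>
> Given $u^0$, $L$, and $\varepsilon$, set $k=0$, $\varepsilon_0=1$, and $m_i^0=\|B_iu^0\|+1/N$.
>
> **Step 1.** Set $\varepsilon_{k+1}=\eta=\frac34\varepsilon_k$. Compute the capacities $\kappa_i$, the list $\mathcal S$, and the parameters (2.3). Set $x=v=0$.
>
> **Step 2.** Form $\Gamma$ by (2.4). Starting from $c=x$, make greedy updates until $\|\nabla\Gamma(c)\|_*^2\le\zeta$.
>
> **Step 3.** Replace $x$ by $(1-\theta)x+\theta c$ and $v$ by $c$. If $\|\nabla\Phi(x)\|_*>\sigma$, go to Step 2.
>
> **Step 4.** Set $u^{k+1}=u^k+Tx$ and $m_i^{k+1}=m_i(B_iu^{k+1})$.
>
> **Step 5.** If $6\varepsilon_{k+1}\le\varepsilon$, return $u^{k+1}$. Otherwise increase $k$ by one and go to Step 1.

**Fig. 1** CDVW

Every executed stage has $\varepsilon_k>\varepsilon/6$, and (2.2) gives $m_i^k\ge\varepsilon_k/N$. Hence $\eta>\varepsilon/8$ and $\kappa_i\le7/\varepsilon$.

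## 3 Convergence analysis

We begin with the reweighting. For positive weights $m$, define the jointly convex function

$$J(u,m)=H(u)+\frac12\sum_i\Big(\frac{\|B_iu\|^2}{m_i}+m_i\Big)\ \ge\ \Psi(u),$$

and write $m_i^*=\|B_iu^*\|$. We call $(u^k,m^k)$ *centered* if $m_i^k\ge\max\{\|B_iu^k\|,\varepsilon_k/N\}$ for all $i$ and

$$\big[J(u^k,m^k)-\Psi^*\big]+\varepsilon_kP(u^k)+\frac{\varepsilon_k}{2N}\sum_i\frac{m_i^*}{m_i^k}\le6\varepsilon_k. \tag{3.1}$$

All three terms on the left are nonnegative.

**Lemma 3.1** *The pair $(u^0,m^0)$ is centered. If $(u^k,m^k)$ is centered and $z=(u^*-u^k)/2$, then the following hold.*

(I) *$\sum_i\kappa_i\|B_iz\|\le11$ and $L\|z\|^2\le4$.*

(II) *$F(u^k)-\inf F\le q\eta$.*

(III) *The pair $(u^{k+1},m^{k+1})$ is centered, provided that*

$$\langle\nabla F(u^{k+1}),\,u^{k+1}-u^k-z\rangle\le\eta/2. \tag{3.2}$$

*Proof* For $k=0$, we have $J(u^0,m^0)\le H(u^0)+\sum_im_i^0\le2$. The second term of (3.1) vanishes, and the third is at most $\|u^*\|_{TV}/2\le1/2$. So the initial pair is centered.

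(I) Since $\Psi^*\le1$, (3.1) gives $\|u^k\|_{TV}\le7$, $P(u^k)\le6$, and $\sum_im_i^*/m_i^k\le12N$. Using $\kappa_i\le1+1/(Nm_i^k)$ and $\|B_iu^k\|\le m_i^k$, we obtain

$$2\sum_i\kappa_i\|B_iz\|\le\|u^*\|_{TV}+\|u^k\|_{TV}+\frac1N\sum_i\frac{m_i^*+\|B_iu^k\|}{m_i^k}\le1+7+13.$$

Moreover, $L\|z\|^2\le(P(u^*)+P(u^k))/2\le4$.

(II) Choose $m=m_i^k\ge\tau$ in the definition of $g_i$. This gives $F(u^k)\le\Psi^*+6\varepsilon_k=\Psi^*+8\eta$.

For any $u$ and $m$, write $J=J(u,m)$ and note that $\sum_im_i\le2J$. By concavity of the logarithm and $\log J\le J-1$,

$$\tau\sum_i\log\frac{m_i}\tau\le\eta\log\frac{2J}\eta\le\eta\Big(J-1+\log\frac2\eta\Big).$$

Therefore

$$\inf F\ge(1-\eta)\Psi^*+\eta-\eta\log(2/\eta)\ge\Psi^*-\eta\log(2/\eta).$$

Since $\eta>\varepsilon/8$, the claim follows from the choice of $q$.

(III) The required lower bounds on $m^{k+1}$ follow from (2.2). Put $K(u,m)=J(u,m)+\eta P(u)$, $\bar u=u^k+z$, and $\bar m=(m^k+m^*)/2$. At the point $(u^{k+1},m^{k+1})$, we have $\nabla_uK=\nabla F(u^{k+1})$. Since $\bar m_i\ge m_i^k/2$, the optimality of $m_i^{k+1}$ gives

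$$\Big(\frac{\partial K}{\partial m_i}-\frac{\tau}{m_i^{k+1}}\Big)(\bar m_i-m_i^{k+1})\ge0.$$

The gradient inequality for $K$, together with (3.2), yields

$$K(u^{k+1},m^{k+1})+\tau\sum_i\Big(\frac{\bar m_i}{m_i^{k+1}}-1\Big)\le K(\bar u,\bar m)+\frac\eta2. \tag{3.3}$$

By the Cauchy–Schwarz inequality,

$$\frac{\|B_i(u^k+u^*)\|^2}{m_i^k+m_i^*}\le\frac{\|B_iu^k\|^2}{m_i^k}+m_i^*,$$

and this also holds when $m_i^*=0$. With the convexity of $H$ and $P$, it follows that

$$K(\bar u,\bar m)\le\tfrac12K(u^k,m^k)+\tfrac12\big(\Psi^*+\eta P(u^*)\big)\le\Psi^*+3\varepsilon_k+\tfrac\eta2.$$

Insert this in (3.3), and use $\bar m_i\ge m_i^*/2$ and $N\tau=\eta$. The left side of (3.1) at index $k+1$ is then at most $3\varepsilon_k+2\eta=6\eta$. □

The list $\mathcal S$ is built from the following result of Räcke, Shah, and Täubig [20], with the running time obtained by Peng [19]. Li, Rao, and Wang [14] give another construction. A family of sets is laminar if any two of its members are nested or disjoint. We write $\operatorname{cap}(S)$ for the total capacity of the edges leaving $S$.

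**Theorem 3.2** ([14, 19, 20]) *There is a randomized algorithm with the following properties. Its input is a connected undirected graph with $n$ vertices, $n'$ edges, and integer capacities in $[1,n^2]$. In time $n'\log^{O(1)}n$ and with probability at least $1/2$, it returns a laminar family $\mathcal C$ of vertex sets such that, for a bound $q_0=\log^{O(1)}n$,*

(a) *each vertex lies in at most $q_0$ members of $\mathcal C$;*

(b) *every real demand vector $b$ with $\sum_ib_i=0$ and $|\sum_{i\in S}b_i|\le\operatorname{cap}(S)$ for all $S\in\mathcal C$ can be routed by a flow that uses at most $q_0$ times the capacity of each edge.*

We need an expansion that is stable in total variation and in the Euclidean norm at the same time.

**Lemma 3.3** *Let $\kappa_i$ be integers in $[1,7/\varepsilon]$. In $\tilde O(N/\sqrt\varepsilon)$ operations one can compute a list $\mathcal S$ of nonempty sets of pixels such that, for a number $q=\tilde O(1)$ and with probability at least $1-p\varepsilon/8$,*

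(I) *each pixel lies in at most $q$ members of $\mathcal S$;*

(II) *every $z\in\mathbb C^N$ can be written $z=Tc$ with*

$$\|c\|_{(1)}\le q\sum_i\kappa_i\|B_iz\|,\qquad\sum_S|S|\,|c_S|^2\le q\|z\|^2.$$

*Proof* For each integer $j$ with $2^{-\nu}\le2^j\le28d/\varepsilon$, enlarge the pixel graph as follows. Add a vertex $o$, and join it to every pixel with capacity $2^j$. Then attach $\lceil8dN/\sqrt\varepsilon\rceil$ leaves to $o$ with capacity one. The leaves ensure that, after multiplication by $2^\nu$, the capacities meet the hypothesis of Theorem 3.2.

Run that algorithm $\tilde O(1)$ times on each graph, discarding any run that violates (a) or the time bound. With the stated probability, some run succeeds for every $j$. Replace each returned set that contains $o$ by its complement, and then delete the leaves. Let $\mathcal S$ list the resulting nonempty sets, together with the set of all pixels. Taking these complements increases the bound in (a) to at most $2q_0$, so (I) holds.

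We claim that every set $U$ of pixels has a representation

$$1_U=\sum_Sc_S1_S,\qquad|c_S|\le1,\qquad\sum_S\kappa(S)|c_S|\le3q_0\kappa(U),\qquad\sum_S|S|\,|c_S|\le2q_0|U|. \tag{3.4}$$

This is clear if $U$ is empty or contains every pixel. Otherwise $1/N\le\kappa(U)/|U|\le14d/\varepsilon$, and we can choose $j$ with

$$\kappa(U)\le2^j|U|<2\kappa(U). \tag{3.5}$$

Let $\mathcal C$ be a successful family for this $j$. Every demand $b$ as in (b) satisfies $\langle b,1_U\rangle\le q_0\operatorname{cap}(U)$. By linear programming duality, there are real coefficients such that, on the enlarged graph,

$$1_U=c_0+\sum_{S\in\mathcal C}c_S1_S,\qquad\sum_{S\in\mathcal C}\operatorname{cap}(S)|c_S|\le q_0\big(\kappa(U)+2^j|U|\big).$$

View $\mathcal C$ as a tree under inclusion. Give the root the value $c_0$, and give $S$ the value $c_0+\sum_{S'\supseteq S}c_{S'}$. Each $c_S$ is the difference between the values of $S$ and its parent. Truncating all values to $[0,1]$ still represents $1_U$, does not increase any $|c_S|$, and makes $|c_S|\le1$.

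Now pass to complements as above. No remaining set contains $o$, so evaluation at $o$ shows that the constant term is zero. Restricting to the pixels gives

$$\sum_S\big(\kappa(S)+2^j|S|\big)|c_S|\le q_0\big(\kappa(U)+2^j|U|\big).$$

With (3.5), this proves (3.4).

For $z\ge0$, let $c(t)$ represent $U_t=\{i:z_i>t\}$ as in (3.4), using the same representation whenever the set is the same. Put $c=\int_0^\infty c(t)\,dt$, so that $Tc=z$. The coarea formula gives

$$\|c\|_{(1)}\le3q_0\int_0^\infty\kappa(U_t)\,dt\le3q_0\sqrt d\,\sum_i\kappa_i\|B_iz\|.$$

If $0\le a(t)\le1$, then $(\int_0^\infty a)^2=2\int_0^\infty a(t)\int_0^ta\le2\int_0^\infty ta(t)\,dt$. Consequently,

$$\sum_S|S|\,|c_S|^2\le4q_0\int_0^\infty t|U_t|\,dt=2q_0\|z\|^2.$$

For complex $z$, apply this to the positive and negative parts of $\operatorname{Re}z$ and $\operatorname{Im}z$. □

For the next three lemmas, assume that (I) and (II) of Lemma 3.3 hold. In particular, $|\mathcal S|\le\sum_S|S|\le qN$.

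**Lemma 3.4** *The function $\Omega$ is $4N$-smooth in $\|\cdot\|_{(2)}$, and $D(c,0)=\Omega(c)$. Moreover:*

(I) *$\Omega(c)\le\frac12\|c\|_{(2)}^2+q\|c\|_{(1)}$, and*

$$\tfrac12\|c-c'\|_{(2)}^2\le D(c,c')\le\tfrac12\|c-c'\|_{(2)}^2+2q\|c-c'\|_{(1)}.$$

(II) *On the set $\kappa(S)|z|\le r$, the function $\Omega_S$ is strongly convex with modulus $\kappa(S)^2/(2r+1/N)$.*

(III) *$\|c\|_{(1)}\le2\|c'\|_{(1)}+24\min\{D(c,c'),D(c',c)\}+q$.*

*Proof* Each $\chi_r$ is convex, $1$-Lipschitz, and $(1/r)$-smooth, and it vanishes with its gradient at zero. Since $1+\sum_{j=0}^\nu2^j\le4N$ and $\nu+1\le q$, the opening statements and (I) follow.

For (II), use the term $j=\nu$ if $r\le2^{-\nu}$. If $2^{-\nu}<r\le1$, use the term with $r\le2^{-j}<2r$. If $r>1$, use the quadratic term.

For (III), put $a=\kappa(S)|c_S|$ and $a'=\kappa(S)|c'_S|$. If $a>\max\{2a',1/N\}$, then by (II) the contribution of $S$ to either Bregman distance is at least

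$$\frac{(a-a')^2}{2(2a+1/N)}\ge\frac a{24}.$$

In all cases, $a$ is thus at most $2a'+1/N$ plus $24$ times that contribution. Summing over $S$ proves (III). □

We also record the smoothness constants in $\|\cdot\|_{(2)}$. Since $\|Te\|^2\le q\sum_S|S||e_S|^2$, the function $h$ is $3q$-smooth. An edge is cut by at most $2q$ sets, and $\kappa(S)$ is an integer, so

$$\sum_i\kappa_i\|B_iTe\|^2\le2q\sum_S\kappa(S)|e_S|^2\le2q\|e\|_{(2)}^2.$$

Thus $G$ is $4Nq$-smooth, and both $\Phi$ and $\Gamma$ are $\Lambda$-smooth.

Let $c^*$ minimize $\Phi$, put $\Phi^*=\Phi(c^*)$, and define

$$\mathcal E(x,v)=\Phi(x)-\Phi^*+\sigma D(c^*,v).$$

**Lemma 3.5** *Suppose that $(u^k,m^k)$ is centered. Then $\Omega(c^*)\le150q^3$. After $t\ge0$ completed passes through Steps 2 and 3,*

$$\mathcal E(x,v)\le150q^3\sigma\,(1-\theta/2)^t+\frac{\sigma^2}{4\Lambda}. \tag{3.6}$$

*In particular, the stage makes at most $\tilde O(\eta^{-1/2})$ passes.*

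*Proof* By Lemma 3.1(II),

$$\sigma\Omega(c^*)\le\mathcal E(0,0)=F(u^k)-F(u^k+Tc^*)\le q\eta=150q^3\sigma.$$

This proves the first claim and the case $t=0$.

For any $c$, write $x_c=(1-\theta)x+\theta c$, so that $x_c-y=\theta(c-v)$. We have

$$\Phi(x_c)\le\Gamma(c)\le(1-\theta)\Phi(x)+\theta\Phi(c)+(1-\theta)\sigma D(c,v). \tag{3.7}$$

The upper bound follows from the convexity of $h$ and $G$. The lower bound follows from the convexity of $\Omega$ and the smoothness of $h$, because

$$\tfrac{3q}2\theta^2\|c-v\|_{(2)}^2\le\tfrac\sigma2D(c,v)\le(1-\theta)\sigma D(c,v).$$

Since $\Gamma-\sigma\Omega$ is convex,

$$\Gamma(c^*)\ge\Gamma(c)+\langle\nabla\Gamma(c),c^*-c\rangle+\sigma D(c^*,c).$$

Combining this with (3.7) at $c$ and at $c^*$ gives

$$\mathcal E(x_c,c)\le(1-\theta)\mathcal E(x,v)+\|\nabla\Gamma(c)\|_*\,\|c^*-c\|_{(2)}. \tag{3.18}$$

Now $\|c^*-c\|_{(2)}^2\le2\mathcal E(x_c,c)/\sigma$. For the point accepted in Step 2, the last term of (3.18) is therefore at most $\frac\theta2\mathcal E(x_c,c)+\zeta/(\sigma\theta)$. Rearranging yields

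$$\mathcal E(x_c,c)\le(1-\theta/2)\,\mathcal E(x,v)+\frac{2\zeta}{\sigma\theta}.$$

Since $4\zeta/(\sigma\theta^2)=\sigma^2/(4\Lambda)$, iteration gives (3.6).

After $\tilde O(1/\theta)=\tilde O(\eta^{-1/2})$ passes, (3.6) gives $\Phi(x)-\Phi^*\le\sigma^2/(2\Lambda)$. By (1.13), $\|\nabla\Phi(x)\|_*\le\sigma$, and the loop ends. □

**Lemma 3.6** *If $(u^k,m^k)$ is centered, then every execution of Step 2 terminates. It requires one evaluation of $\nabla H$ and $\tilde O(N)$ other operations.*

*Proof* Let $c^\dagger$ minimize $\Gamma$. We first bound the size of the iterates.

By (3.6), the current pair has $\mathcal E(x,v)\le151q^3\sigma$. This bounds $D(c^*,v)$ by $151q^3$. The same bound holds for $D(x,c^*)$, since $\Phi-\sigma\Omega$ is convex and $\nabla\Phi(c^*)=0$. It also holds for $D(c^*,c^\dagger)$, by (3.18) with $c=c^\dagger$.

Apply Lemma 3.4(III), first to $c^*$ and $0$, and then to each of these three pairs. It shows that $c^*$, $x$, $v$, and $c^\dagger$ all have $\|\cdot\|_{(1)}=O(q^3)$. Lemma 3.4(I) gives $\|x-v\|_{(2)}^2=O(q^3)$, and hence $D(x,v)=O(q^4)$. By (3.7),

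$$\Gamma(x)-\Gamma(c^\dagger)\le\Phi(x)-\Phi^*+\sigma D(x,v)=O(q^4\sigma). \tag{3.19}$$

Since $\sum_i\kappa_i\|B_i1_S\|^2=\kappa(S)$, the function $\Gamma_0$ is $\ell_S$-smooth in the coordinate $c_S$. An update of $S$ therefore decreases $\Gamma$ by at least $\gamma_S\ge0$. Every greedy iterate $c$ satisfies

$$\sigma D(c,c^\dagger)\le\Gamma(c)-\Gamma(c^\dagger)=O(q^4\sigma),$$

so Lemma 3.4(III) gives $\|c\|_{(1)}=O(q^4)$.

Next we bound the progress of an update from such a point $c$. Put $e=c^\dagger-c$ and

$$r_S=\kappa(S)\max\{|c_S|,|c_S^\dagger|\},\qquad\mu_S=\frac{\kappa(S)^2}{2r_S+1/N},\qquad t_S=\frac{\sigma\mu_S}{\sigma\mu_S+\ell_S},$$

with $t_S=1$ when $\kappa(S)=0$. Test (2.5) with the increment $t_Se_S$. By Lemma 3.4(II), strong convexity contributes $\frac12t_S(1-t_S)\sigma\mu_S|e_S|^2$. This equals $\frac12\ell_St_S^2|e_S|^2$, so the quadratic terms cancel and

$$\frac{\gamma_S}{t_S}\ge-\langle\nabla_S\Gamma_0(c),e_S\rangle+\sigma\Omega_S(c_S)-\sigma\Omega_S(c_S^\dagger).$$

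Sum over $S$ and use the convexity of $\Gamma_0$ to obtain

$$\Gamma(c)-\Gamma(c^\dagger)\le\Big(\max_S\frac{\gamma_S}{n_S}\Big)\sum_S\frac{n_S}{t_S}. \tag{3.20}$$

We have $\sum_Sn_S\le(2d+1)qN$. Because all capacities are at least one, $n_S\le2\kappa(S)$ whenever $\kappa(S)>0$. Therefore

$$\sum_S\frac{n_S}{t_S}\le(2d+1)qN+\frac{4N\theta^2}{\sigma}\sum_S\Big(2r_S+\frac1N\Big)\le W$$

for a number $W=\tilde O(N)$ independent of $c$. Here we used $\theta^2\le\sigma$ and $\sum_Sr_S=O(q^4)$.

By (3.20), updating the selected set multiplies $\Gamma(c)-\Gamma(c^\dagger)$ by at most $\exp(-n_S/W)$. In view of (3.19) and (1.13), the stopping test is met before the sum of $n_S$ over all updates exceeds $\tilde O(N)$.

It remains to implement an update in $\tilde O(n_S)$ operations. Store the vectors $B_i(u^k+Tx_c)$, the partial derivatives of $\Gamma_0$, and $\|\nabla\Gamma(c)\|_*^2$. Keep the ratios $\gamma_S/n_S$ in a heap. Once $\nabla H$ has been evaluated, initialization costs $\tilde O(N)$.

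A change in $c_S$ alters at most $n_S$ of the stored vectors. Each of them enters at most $(d+1)q$ partial derivatives. To recompute a gain, observe that (2.5), written in the variable $c_S+e$, is a linear function minus a radial convex function. The direction of the maximizer is explicit, and its modulus solves an increasing piecewise linear equation with at most $\nu+2$ pieces. An update thus costs $\tilde O(n_S)$. □

**Theorem 3.7** *Let $u^*$ solve (1.1), and suppose that $u^0$, $L$, and $E$ satisfying (1.12) are given. Let $0<\varepsilon\le E$ and $0<p\le1/2$. With probability at least $1-p$, CDVW returns an image $u$ with*

$$\Psi(u)-\Psi^*\le\varepsilon,$$

*using $\tilde O(\sqrt{E/\varepsilon})$ products with $A$ and $A^{\mathsf T}$ and $\tilde O(N\sqrt{E/\varepsilon})$ other operations.*

*Proof* Use the normalization (2.1). There are at most $\lceil\log_{4/3}(6/\varepsilon)\rceil\le8/\varepsilon$ stages. Hence, with probability at least $1-p$, Lemma 3.3 succeeds in all of them. On this event we show by induction that every pair $(u^k,m^k)$ is centered.

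Suppose that $(u^k,m^k)$ is centered. By Lemmas 3.5 and 3.6, the stage ends with $\|\nabla\Phi(x)\|_*\le\sigma$. By Lemmas 3.1(I) and 3.3(II), the vector $z=(u^*-u^k)/2$ equals $T\bar c$, where $\|\bar c\|_{(1)}\le11q$ and $\|\bar c\|_{(2)}^2\le4q+121q^2$. Lemma 3.4(I) gives $\Omega(\bar c)\le74q^2$. It follows that

$$\begin{aligned}
\langle\nabla F(u^{k+1}),T(x-\bar c)\rangle&=\langle\nabla\Phi(x),x-\bar c\rangle+\sigma\langle\nabla\Omega(x),\bar c-x\rangle\\
&\le\sigma\|x-\bar c\|_{(2)}+\sigma\Big(\Omega(\bar c)-\tfrac12\|x-\bar c\|_{(2)}^2\Big)\\
&\le75q^2\sigma=\eta/2.
\end{aligned}$$

This is (3.2), so the next pair is centered.

At termination, (3.1) gives $\Psi(u^{k+1})-\Psi^*\le6\varepsilon_{k+1}\le\varepsilon$. Each stage builds one list in $\tilde O(N/\sqrt\varepsilon)$ operations and makes $\tilde O(\varepsilon^{-1/2})$ passes. Each pass uses two evaluations of $\nabla H$ and $\tilde O(N)$ other operations. Undoing the normalization completes the proof. □

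## 4 Comparison with BOSVS

We now show that the dependence on $N$ in (1.2) is a property of the iteration and not only of its analysis. The growth of the stepsize parameter is measured by

$$\Pi_k=\prod_{j=2}^k\max\{1,\delta_j/\delta_{j-1}\}.$$

When $A=I$, the Barzilai–Borwein quotient equals one, and the three methods compared in [8] have $\delta_k\ge1$. The fixed stepsize and the pure Barzilai–Borwein stepsize give $\Pi_k=1$. For BOSVS, $\Pi_k\le\bar\delta^{\,r}$ if $\delta_k$ increases $r$ times and remains below $\bar\delta$.

**Proposition 4.1** *Let $n$ be a multiple of $8$, and take $A=I$ and $\alpha=1$ on the periodic $n\times n$ grid. There is an image $f$ with $\|f\|\le83$ and the following property. Start (1.2) from $u^1=0$ and $w^1=b^1=0$, with any $\rho>0$, $\beta\ge0$, and $\delta_j\ge1$. If $k\Pi_k\le10^{-6}n$, then every convex combination $u$ of $u^1,\dots,u^{k+1}$ satisfies $\Psi(u)-\Psi^*\ge1/16$.*

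*Proof* Define the orthonormal vectors $\psi_0\equiv1/n$ and $\psi(i_1,i_2)=(\sqrt2/n)\cos(2\pi i_1/n)$. Let $e$ be the indicator of the pixel $(n/8,0)$, and put

$$f=50(\psi_0+\psi)+12e,\qquad\xi=\psi_0-\psi.$$

Then $\|f\|\le83$ and $\langle f,\xi\rangle=0$. With $\omega=2\sin(\pi/n)\in[4/n,2\pi/n]$, we have $B^*B\psi=\omega^2\psi$ and $\|B_i\psi\|\le\sqrt2\,\omega/n$.

The optimality conditions give $f-u^*=B^*b^*$ with $\|b_i^*\|\le1$, and $\|u^*\|_{TV}=\langle f-u^*,u^*\rangle$. Each entry of $f-u^*$ thus has modulus at most $4$. The second forward difference of $f$ at $(n/8,0)$ has modulus $12$, so $\|Bu^*\|\ge4$.

Put $a=\langle u^*,\xi\rangle=\langle f-u^*,\psi\rangle$. Then

$$\|u^*\|_{TV}\le\langle f-u^*,f\rangle\le50a+48,\qquad 50-a\le\langle\psi,u^*\rangle=\omega^{-2}\langle B\psi,Bu^*\rangle\le\tfrac12\|u^*\|_{TV}.$$

Together these give $a\ge1$.

Next let $\hat b^j=b^j+\rho(Bu^{j+1}-w^j)$. The first update in (1.2) reads

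$$\delta_j(u^{j+1}-u^j)+u^j-f+B^*\hat b^j=0. \tag{4.1}$$

The other two updates give $b^{j+1}+\rho w^{j+1}=b^j+\rho Bu^{j+1}$ and $b^{j+1}-\beta(w^{j+1}-w^j)\in\partial\phi(w^{j+1})$. With $R_j=(\rho+\beta)\|w^j\|^2+\rho^{-1}\|b^j\|^2$, they imply

$$2\langle\hat b^j,Bu^{j+1}\rangle\ge R_{j+1}-R_j+\rho\|Bu^{j+1}-w^j\|^2.$$

Also $2\langle u^j-f,u^{j+1}\rangle\ge-\|u^{j+1}-u^j\|^2-\|f\|^2$. Pairing (4.1) with $2u^{j+1}$ and using $\delta_j\ge1$, we obtain

$$\delta_j\|u^{j+1}\|^2+R_{j+1}+\rho\|Bu^{j+1}-w^j\|^2\le\delta_j\|u^j\|^2+R_j+\|f\|^2.$$

By induction, for $j\le k$ the left side is at most $Q:=k\Pi_k\|f\|^2\le n/(16\pi)$. Hence $\|Bu^{j+1}\|\le2\sqrt{Q/\rho}$ and $\|\hat b^j\|\le2\sqrt{Q\rho}$.

If $\rho\ge4Q$, then $\|Bu\|\le1$. Since $\|B\|^2\le8$, this gives $\|u-u^*\|^2\ge9/8$.

If $\rho<4Q$, then $|\langle\hat b^j,B\psi\rangle|\le4Q\omega\le1/2$. By (4.1), $\langle u^{j+1},\xi\rangle$ is a convex combination of $\langle u^j,\xi\rangle$ and $\langle\hat b^j,B\psi\rangle$. Thus $|\langle u,\xi\rangle|\le1/2$. Since $a\ge1$ and $\|\xi\|^2=2$, this gives $\|u-u^*\|^2\ge1/8$.

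In both cases the result follows from $\Psi(u)-\Psi^*\ge\frac12\|u-u^*\|^2$. □

For this image, (1.12) holds with $u^0=0$, $L=1$, and $E=83^2$. CDVW reaches any fixed accuracy in $\tilde O(N)$ operations. When $\Pi_k$ is bounded independently of $n$, iteration (1.2) needs $\Omega(N^{3/2})$ operations to bring the error below $1/16$, whatever the choice of $\rho$ and $\beta$.

## 5 Applications

### 5.1 Parallel imaging

The distance to a solution is usually unknown. The next result removes the need for it. Its logarithmic factors depend on $N$, $k$, and $1/p$.

**Corollary 5.1** *Given $u^0$, a positive $L\ge\|A\|^2$, and an integer $k\ge1$, one can find $u$ such that, with probability at least $1-p$,*

$$\Psi(u)-\Psi^*\le\frac{2\max\{\Psi(u^0),\,L\|u^*-u^0\|^2\}}{k^2}.$$

*The cost is $\tilde O(k)$ products with $A$ and $A^{\mathsf T}$ and $\tilde O(Nk)$ other operations.*

*Proof* We may assume $\Psi(u^0)>0$. For $j=0,\dots,\lceil2\log_2k\rceil$, run CDVW with $E=2^j\Psi(u^0)$ and $\varepsilon=E/k^2$. Abandon any run that exceeds the work bound of Theorem 3.7. Return the best of $u^0$ and the outputs.

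Let $E^*$ be the maximum in the statement. If $E^*\ge k^2\Psi(u^0)$, then $u^0$ already satisfies the bound. Otherwise one run has $E^*\le E\le2E^*$, and Theorem 3.7 applies to it. □

In the parallel imaging model of [8], $A$ stacks $r$ blocks. Block $l$ multiplies the image by a coil sensitivity $s_l$, applies the unitary Fourier transform, and retains the sampled frequencies. We may take $L=\max_i\sum_l|s_{l,i}|^2$, and a product costs $O(rN\log N)$ operations. Corollary 5.1 therefore gives the $1/k^2$ bound in $\tilde O(rNk)$ operations for every sampling mask and every set of sensitivities.

### 5.2 Denoising

In the next result, the logarithmic factors depend on $N$, $1/\varepsilon$, and $1/p$.

**Corollary 5.2** *Let $A=I$ and $0<\varepsilon\le1$. For every $f$ and $\alpha$, an image with $\Psi(u)\le(1+\varepsilon)\Psi^*$ can be found with probability at least $1-p$ in $\tilde O(N/\sqrt\varepsilon)$ operations.*

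*Proof* Let $\bar f$ be the constant image with the same mean as $f$. We may assume $f\ne\bar f$. If $\|u^*\|_{TV}\ge\frac12\|f\|_{TV}$, then $\Psi(f)\le2\Psi^*$. Otherwise,

$$\|f-\bar f\|\le\sqrt{dN}\,\|f\|_{TV}\le2\sqrt{dN}\,\|f-u^*\|_{TV}\le4dN\|f-u^*\|,$$

so $\Psi(\bar f)\le16d^2N^2\Psi^*$. Start from the better of $f$ and $\bar f$.

By strong convexity, (1.12) holds at any starting point $u$ with $L=1$ and $E=2\Psi(u)$. Restart CDVW repeatedly with tolerance $\Psi(u)/4$. After $O(\log N)$ runs, we have $\Psi(u)\le2\Psi^*$. One further run with tolerance $\varepsilon\Psi(u)/2$ gives the result. The failure probability is divided equally among the runs. □

## 6 Conclusion

Isotropic total variation reconstruction with an arbitrary matrix $A$ admits the rate $1/k^2$ with nearly linear work per iteration, and the number of pixels enters the rate only through logarithms. The method retains the linearized fidelity term of Bregman operator splitting. It replaces the single penalty parameter by pixelwise weights, and the Fourier solve by coordinate descent on cuts adapted to those weights.

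The result is a complexity bound in real arithmetic. The hidden logarithmic powers are large, and we have not tested the method numerically. It remains open whether the same bound can be obtained with sets of pixels that are simple enough to compute in practice.

## References

1. Beck, A., Teboulle, M.: Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process. **18**, 2419–2434 (2009)
2. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., Sachdeva, S.: Almost-linear time algorithms for decremental graphs: min-cost flow from duality. In: Proc. FOCS (2024)
3. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Coordinate methods for matrix games. In: Proc. FOCS (2020)
4. Chambolle, A., Lions, P.-L.: Image recovery via total variation minimization and related problems. Numer. Math. **76**, 167–188 (1997)
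5. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
6. Chen, L., Graur, A., Sidford, A.: Accelerated approximate optimization of multi-commodity flows on directed graphs. In: Proc. STOC (2025)
7. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: Proc. FOCS (2022)
8. Chen, Y., Hager, W.W., Yashtini, M., Ye, X., Zhang, H.: Bregman operator splitting with variable stepsize for total variation image reconstruction. Comput. Optim. Appl. **54**, 317–342 (2013)
9. Chin, H.H., Madry, A., Miller, G.L., Peng, R.: Runtime guarantees for regression problems. In: Proc. ITCS (2013)
10. Doikov, N., Nesterov, Y.: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. **30**, 3146–3169 (2020)
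11. Hager, W.W., Yashtini, M., Zhang, H.: An O(1/k) convergence rate for the variable stepsize Bregman operator splitting algorithm. SIAM J. Numer. Anal. **54**, 1535–1556 (2016)
12. Jacobs, M., Léger, F., Li, W., Osher, S.: Solving large-scale optimization problems with a convergence rate independent of grid size. SIAM J. Numer. Anal. **57**, 1100–1123 (2019)
13. Jambulapati, A., Tian, K.: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627 (2023)
14. Li, J., Rao, S., Wang, D.: Congestion-approximators from the bottom up. In: Proc. SODA (2025)
15. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
16. Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In: Proc. ICML (2015)
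17. Ouyang, Y., Chen, Y., Lan, G., Pasiliao, E.: An accelerated linearized alternating direction method of multipliers. SIAM J. Imaging Sci. **8**, 644–681 (2015)
18. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
19. Peng, R.: Approximate undirected maximum flows in O(m polylog(n)) time. In: Proc. SODA (2016)
20. Räcke, H., Shah, C., Täubig, H.: Computing cut-based hierarchical decompositions in almost linear time. In: Proc. SODA (2014)
21. Rudin, L., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
22. Sherman, J.: Nearly maximum flows in nearly linear time. In: Proc. FOCS (2013)
23. Sherman, J.: Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. In: Proc. STOC (2017)
24. Sidford, A., Tian, K.: Coordinate methods for accelerating ℓ∞ regression and faster approximate maximum flow. In: Proc. FOCS (2018)
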